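# The Dimension-Free Minimax Rate for Lipschitz Drift Estimation from Independent Diffusion Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the drift of a $d$-dimensional diffusion can be estimated from $N$ independent paths, uniformly in $d$, when the coefficients are only assumed to be Lipschitz. The process starts from a fixed point and is driven by $r$ Brownian motions. For $3\le r\le\log N$ and a polylogarithmically small time step, the dimension-free minimax risk has exact order $r/(\log N)^2$. For additive noise it has exact order $r^2/(\log N)^3$. The upper bounds hold for the whole drift vector, with an unknown and possibly degenerate diffusion coefficient. The lower bounds hold for one component, even with continuous observations, as soon as $d\gtrsim\log N\log\log N$. Thus the dimension-independent guarantee of Zhao, Liu and Hoffmann survives the removal of their compositional assumption, and we find exactly how much of the rate is left.

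## 1 Introduction

We study drift estimation for a diffusion whose state dimension may be arbitrarily large. Let $X=(X_t)_{t\in[0,T]}$ be the $\mathbb R^d$-valued solution of
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t,\qquad X_0=x_0, \tag{1.1}
$$
where $B$ is a standard Brownian motion in $\mathbb R^r$ and $x_0$ is deterministic. The data are $N$ independent copies $X^{(1)},\dots,X^{(N)}$ of $X$, recorded at the times $t_m=m\Delta$, $0\le m\le M$, where $\Delta=T/M$. An estimator is evaluated along a new path.

### 1.1 Literature Review

Nonparametric drift estimation from independent paths was developed by Comte and Genon-Catalot (2020) and Denis, Dion-Blanc and Martinez (2021). In fixed dimension, Huang (2026) gives matching bounds, of order $N^{-2/(d+2)}$ for Lipschitz drifts. This quantity does not tend to zero when $d\gtrsim\log N$.

Zhao, Liu and Hoffmann (2025) prove an oracle inequality for sparse ReLU networks, building on Schmidt-Hieber (2020) and Oga and Koike (2024). It needs no ellipticity, its constant does not depend on $d$, and it measures approximation error along the process. To control that error, they assume that the drift is compositional. Their inequality suggests asking whether the dynamics alone already provide enough structure.

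The closest dimension-free results concern regression. Lipschitz regression under Gaussian, log-concave or product designs is studied by Adcock, Griebel and Maier (2024), Bizeul and Klartag (2025), Adcock, Maier and Parhi (2025) and Liu (2026). Logarithmic rates, and the gain of orthogonal expansions over local averaging, are familiar there. Bertin and Klutchnikoff (2019) use Wiener chaos when the Brownian path is observed or can be reconstructed. These results do not cover (1.1). Here the design is unknown, depends on the target, and need not be a product or log-concave measure. Moreover, the prediction must be a function of $X_t$, which does not determine the Brownian path.

Several of our tools come from earlier work. Weighted Hermite truncation of Lipschitz maps appears in Adcock, Griebel and Maier (2024), and chaos truncation of SDEs in Huschto, Podolskij and Sager (2019). Proposition 2.3 uses the idea of functional quantization (Luschgy and Pagès 2006). The feature map in Section 3 localizes that of Stoudenmire and Schwab (2016), and Lemma 3.2 uses the usual net argument for random tensors (Tomioka and Suzuki 2014).

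### 1.2 Contribution and Organization of This Paper

Our main result, Theorem 2.1, gives the dimension-free minimax risk up to constants, jointly in $N$ and $r$. To our knowledge, neither the upper nor the lower bound was known.

For the lower bound, we build a Lipschitz system that stores about $\log N$ bits of information on its driving noise, at the largest amplitude compatible with the upper bound. It then uses this record to hide the sign of one drift component. For the upper bound, we show that $X_t$ and $b(X_t)$ are close to a space of Wiener polynomials that does not depend on the model. From this space we construct a small dictionary of candidate drifts.

Section 2 states the results. Section 3 constructs the example, and Section 4 proves Theorem 2.1. The lemmas and the result on networks are proved in Appendix A.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Shannon entropy, with natural logarithms, is denoted by $H$. The positive constants $c,C,N_0$ may change from line to line. They depend only on $T$ and on the bound $\Lambda$ below, and never on $d,r,N$ or $M$.

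## 2 Mathematical Setting and Main Result

We first define the risk and recall the known bound for networks. We then give the assumptions and results.

### 2.1 Risk and Neural Network Class

As in Zhao, Liu and Hoffmann (2025), the target is $f_0=b^1\mathbf 1_{[0,1]^d}$ and the risk is
$$
\mathcal R(\hat f,f_0)=\mathbb E\Big[\frac1M\sum_{m=0}^{M-1}\big|\hat f(X_{t_m})-f_0(X_{t_m})\big|^2\Big],
$$
with $X$ independent of the data. The same formula defines $\mathcal R(\hat b,b)$ for the whole vector, without restriction to the cube.

Their class $\mathcal F(L,\mathbf p,s,F)$ consists of ReLU networks restricted to $[0,1]^d$ and bounded by $F$. The networks have $L$ hidden layers, widths $\mathbf p$, and at most $s$ nonzero parameters, all in $[-1,1]$. Let $C_b,C_\sigma$ be the suprema of $|b|,|\sigma|$ on the cube. For Lipschitz coefficients, $F\ge\max(C_b,1)$, $C_\sigma>0$, $s,N\ge2$ and $\Delta\le1$, their Theorem 2.1 reads
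$$
\mathcal R(\hat f,f_0)\le4\Psi^{\mathcal F}(\hat f)+6\inf_{f\in\mathcal F}\mathcal R(f,f_0)+\mathfrak CF^2\Big(\Delta+\frac{s(L\log s+\log(4FdN))}{N}\Big). \tag{2.1}
$$
Here $\hat f$ is any estimator in the class, and $\Psi^{\mathcal F}(\hat f)$ is its expected optimization error in the least-squares fit of the rescaled increments. The constant $\mathfrak C$ depends only on $C_b,C_\sigma,T$ and the Lipschitz constants.

### 2.2 Assumptions and Main Result

Fix $\Lambda,T>0$.

**Assumption 1.** The point $x_0$ lies in $[0,1]^d$. The maps $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times r}$ are $\Lambda$-Lipschitz, and $C_b,C_\sigma\le\Lambda$.

Let $\mathcal P_1(d,r)$ be the set of models $(x_0,b,\sigma)$ satisfying Assumption 1, and $\mathcal P_2(d,r)$ the subset with constant $\sigma$. For $r\le d$, these are models of Zhao, Liu and Hoffmann (2025) in which $\sigma$ has $d-r$ zero columns. For $\kappa\in\{1,2\}$, set
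$$
\mathcal R^*_\kappa(d,r)=\inf_{\hat f}\sup_{\mathcal P_\kappa(d,r)}\mathcal R(\hat f,f_0),\qquad \rho_\kappa=\frac{r^\kappa}{(\log N)^{\kappa+1}},
$$
where the infimum is over all estimators.

**Theorem 2.1.** *Let $N\ge N_0$, $M\ge2$ and $\kappa\in\{1,2\}$.*

*(a) For all $d,r\ge1$, there is an estimator $\hat b$ such that*
$$
\mathcal R_\kappa^*(d,r)\le\sup_{\mathcal P_\kappa(d,r)}\mathcal R(\hat b,b)\le C(\rho_\kappa+\Delta).
$$

*(b) If $r\le\log N$ and $d\ge C\log N\log\log N$, then $\mathcal R^*_\kappa(d,r)\ge c\,\underline\rho_\kappa$, where*
$$
\underline\rho_\kappa=\begin{cases}\rho_\kappa,&r\ge3,\\ (\log N\log\log N)^{-\kappa-1},&r=2,\\ (\log N)^{-2\kappa-2},&r=1.\end{cases}
$$
*This remains true if $x_0$ and $\sigma$ are known and the training paths are observed continuously.*

*In particular, if $3\le r\le\log N$, $d\ge C\log N\log\log N$ and $\Delta\le(\log N)^{-3}$, then*
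$$
\mathcal R_1^*(d,r)\asymp\frac r{(\log N)^2},\qquad \mathcal R_2^*(d,r)\asymp\frac{r^2}{(\log N)^3}.
$$

**Remark 2.2.** Some restriction on the initial law is necessary. Suppose the last $d-1$ coordinates start at a uniform vertex of the cube and never move. A Lipschitz first component can have an arbitrary sign at each vertex. When $2^{d-1}\ge2N$, the test vertex is new with probability at least $1/2$. With noise in the first coordinate, the risk is then bounded below by a constant.

The networks in (2.1) also benefit from the dynamics.

**Proposition 2.3.** *Let $N\ge N_0$ and $d\le N^{1/4}$. Take $L=\lceil C\log N\rceil$ and $F=\max(\Lambda,1)$, and let $s$ and all hidden widths equal $\lceil C\sqrt N\rceil$. Then every model in $\mathcal P_\kappa(d,r)$ satisfies*
$$
\inf_{f\in\mathcal F(L,\mathbf p,s,F)}\mathcal R(f,f_0)\le C\Big(\frac r{\log N}\Big)^\kappa=C\rho_\kappa\log N .
$$

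For this architecture, the last fraction in (2.1) is $O(N^{-1/2}\log^2N)$. In the common range of the two results, (2.1) therefore puts an exact least-squares network within a factor $\log N$ of the minimax risk, with no compositional assumption.

**Remark 2.4.** Theorem 2.1 leaves a power of $\log\log N$ undetermined for $r=2$. For $r=1$, it shows that the rate is logarithmic but does not give the exponent. We do not claim that the term $\Delta$ is optimal, or that networks attain $\rho_\kappa$. The estimator in (a) uses $\Lambda,r,\kappa$ and is not computationally practical.

## 3 A Least Favorable Example

The example runs in three phases. It first records how the noise visits small cells. It then uses this record to select an unknown vector, which it stores with a random sign. Finally, that sign determines the first drift component.

Throughout this section $r\le\log N$. We take $T=5$, since a linear time change only multiplies $b$ and $\sigma$ by constants depending on $T$.

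### 3.1 Recording the Noise

Put $a=\min(r,3)$ and $k=\lfloor r/a\rfloor$. For $w\in\mathbb R^r$, let $w^{[1]},\dots,w^{[k]}$ be consecutive blocks of $a$ coordinates. Let $\ell\ge2$ be the least integer such that $p:=k\ell^a\ge\log N$. Then $p\le8\log N$. Define
$$
S=\begin{cases}\ell^2,&a=1,\\ \ell^2\log(e\ell),&a=2,\\ \ell^3,&a=3,\end{cases}\qquad h=S^{-1/2},\qquad \varepsilon=\frac{h^{\kappa+1}}{\sqrt r}.
$$
For $r\ge3$ we have $h^2=k/p\ge r/(40\log N)$. For $r=2$ we have $S=p\log(e\sqrt p)$, and for $r=1$ we have $S=p^2$. In all cases,
$$
\varepsilon^2\ge c\,\underline\rho_\kappa,\qquad \varepsilon\sqrt r\le1. \tag{3.1}
$$

Choose two bounded Lipschitz functions, with absolute bounds:

- $\psi:\mathbb R\to[0,1]$ vanishes outside $(0,1)$ and equals $1$ on $[1/4,3/4]$.
- $\Phi:\mathbb R^a\to\mathbb R$ is $\ell\mathbb Z^a$-periodic, vanishes outside $(-1/2,1/2)^a+\ell\mathbb Z^a$, and satisfies $\Phi(v)=v_1^{3-\kappa}$ on $[-1/4,1/4]^a$.

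Let $\mathrm d\mu^i_t=\mathrm dB_t^{[i],1}$ if $\kappa=1$, and $\mathrm d\mu_t^i=\mathrm dt$ if $\kappa=2$. The record $\Xi\in\mathbb R^p$ has coordinates
$$
\Xi_{i,\nu}=h^{-\kappa}\int_0^1\psi(t)\,\Phi\big(B_t^{[i]}/h-\nu\big)\,\mathrm d\mu^i_t,\qquad 1\le i\le k,\quad \nu\in\{0,\dots,\ell-1\}^a .
$$

**Lemma 3.1.** *There is an absolute integer $K\ge3$ with the following property. Let $Q=\lfloor K\Xi\rfloor\bmod K\in(\mathbb Z/K\mathbb Z)^p$, and let $Q^{(1)},\dots,Q^{(N)}$ be independent copies of $Q$. Then*
$$
\mathbb P\big(Q-Q^{(n)}\notin\{-1,0,1\}^p\text{ for all }n\le N\big)\ge\delta:=1/\log K .
$$

### 3.2 The Unknown Parameter

Let $(e_j)$ be the standard basis of $\mathbb R^K$, indexed modulo $K$. For $Kx=j+u$ with $j\in\mathbb Z$ and $u\in[0,1)$, set
$$
\gamma(x)=\cos(\pi u/2)\,e_j+\sin(\pi u/2)\,e_{j+1}.
$$
For $y\in\mathbb R^p$, put $\Gamma(y)=\gamma(y_1)\otimes\dots\otimes\gamma(y_p)$. This unit vector is continuous in $y$ and is supported on
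$$
I(y)=\lfloor Ky\rfloor+\{0,1\}^p\subset(\mathbb Z/K\mathbb Z)^p .
$$

The unknown parameter is a matrix $A\in\mathbb R^{q\times K^p}$, where $q=\lceil2p\log(7Kp)+2\log(20/\delta)\rceil$. Put $G(y)=A\Gamma(y)$. We call $A$ *good* if $|G|\le6$ everywhere and $G$ is $10K$-Lipschitz.

**Lemma 3.2.** *If $A$ has independent $\mathcal N(0,1/q)$ entries, it is good with probability at least $1-\delta/20$.*

### 3.3 The Diffusion

Fix a nonzero Lipschitz function $\chi$ that vanishes outside $(1,2)$ and satisfies $\int\chi(t)\,\mathrm dt=\int t\chi(t)\,\mathrm dt=0$. Put $\omega(t)=\min\{1,(2t-4)_+\}$. Write $[\cdot]_R$ for clipping to $[-R,R]$, and $\operatorname{proj}$ for projection onto the unit ball of $\mathbb R^q$.

For $R\ge1$ and $\lambda\in(0,1/10]$, consider the following system in $\mathbb R^r\times\mathbb R^p\times\mathbb R^q$, started at zero:
$$
\begin{aligned}
\mathrm dw&=\mathrm dB+\lambda^3\varepsilon\sqrt r\,\omega(t)\,\langle\operatorname{proj}z,G(y)\rangle\,(1,0,\dots,0)^\top\mathrm dt,\\
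\mathrm dy_{i,\nu}&=h^{-\kappa}\psi(t)\,\Phi\big(w^{[i]}/h-\nu\big)\,\mathrm d\mu^i,\\
\mathrm dz&=\chi(t)\,[w^1]_R\,G(y)\,\mathrm dt .
\end{aligned}\tag{3.2}
$$
With $x_0=(1/2,\dots,1/2)$, define
$$
X_t=x_0+\big(\lambda w_t/\sqrt r,\ \lambda t,\ \lambda^2\varepsilon y_t,\ \lambda^3\varepsilon z_t,\ 0,\dots,0\big). \tag{3.3}
$$
This uses $r+1+p+q\le C\log N\log\log N$ coordinates. Time is one of them, so $X$ solves a homogeneous equation (1.1). Its coefficient $\sigma$ does not depend on $A$, and it is constant when $\kappa=2$. The first drift component is
$$
b^1=\lambda^4\varepsilon\,\omega(t)\,\langle\operatorname{proj}z,G(y)\rangle. \tag{3.4}
$$

**Lemma 3.3.** *If $A$ is good, the coefficients of $X$ are bounded by $C_R\lambda$ and are $C_R\lambda$-Lipschitz, where $C_R$ depends only on $R$. Hence the model belongs to $\mathcal P_\kappa(d,r)$ for small $\lambda$.*

## 4 Proof of the Main Result

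The proof has two parts. Proposition 4.1 shows that no estimator can recover the sign in (3.4). Proposition 4.2 gives an estimator with a matching risk.

### 4.1 Lower Bound of $\mathcal R(\hat f,f_0)$

**Proposition 4.1.** *There are $R$ and $\lambda$, depending only on $\Lambda,T$, such that for $N\ge N_0$ and $M\ge2$, every estimator based on the complete training paths satisfies*
$$
\sup_{A\ \mathrm{good}}\mathcal R(\hat f,f_0)\ge c\,\varepsilon^2 .
$$

*Proof.* Draw $A$ as in Lemma 3.2, independently of all Brownian motions. The system (3.2) is well posed for every $A$.

On $[0,2]$ we have $w=B$, so $y_t=\Xi$ for $t\ge1$. Thus a path depends on $A$ only through $G(\Xi)$, and hence only through the columns indexed by $I(\Xi)$. We write $B,\Xi$ for the test path and $\Xi^{(n)}$ for the training records.

Introduce the bridge
$$
\mathfrak b_u=B^1_u-(2-u)B_1^1-(u-1)B^1_2,\qquad u\in[1,2].
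$$
By the choice of $\chi$,
$$
\xi:=\int_1^2\chi(u)B^1_u\,\mathrm du=\int_1^2\chi(u)\mathfrak b_u\,\mathrm du .
$$
This is a centered Gaussian variable with a fixed positive variance.

*Step 1: a symmetry.* Fix $t\in[5/2,5]$. Let $\zeta$ collect $A$, the training Brownian motions, $B^1|_{[0,2]}$ and $B^2,\dots,B^r$. The increment $U=B_t^1-B^1_2$ is independent of $\zeta$.

Define $\zeta'$ by replacing $\mathfrak b$ with $-\mathfrak b$ and changing the signs of the columns of $A$ indexed by $I(\Xi)$. Call the new matrix $A'$. The bridge and the columns are symmetric, mutually independent, and independent of the rest of $\zeta$, which determines $\Xi$. Hence $\zeta'$ has the same law as $\zeta$.

*Step 2: an event of positive probability.* Let $E_t$ be the event, determined by $\zeta$, on which:

1. $I(\Xi)\cap I(\Xi^{(n)})=\emptyset$ for all $n$;
2. $A$ and $A'$ are good, and $|G(\Xi)|\ge1/2$;
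3. $|B_1^1|$, $|B^1_2|$ and $\sup|\mathfrak b|$ are at most $R/2$, and $|\xi|\ge1/R$;
4. $\lambda^2\varepsilon|\Xi|\le1/2$ and $\lambda|(B_t^2,\dots,B^r_t)|/\sqrt r\le1/2$.

Condition 1 has probability at least $\delta$, by Lemma 3.1. The variable $q|G(\Xi)|^2$ is chi-squared with $q$ degrees of freedom. By Lemma 3.2 and Chebyshev's inequality, condition 2 fails with probability at most $\delta/10+4/q\le\delta/5$.

Choose $R$ so that condition 3 fails with probability at most $\delta/10$. Within each block, at most one translate of $\Phi$ is nonzero at any point, so $\mathbb E|\varepsilon\Xi|^2\le Ch^2k/r\le C$. For small $\lambda$, condition 4 therefore fails with probability at most $\delta/10$. It follows that $\mathbb P(E_t)\ge\delta/2$.

We also take $\lambda$ small enough for Lemma 3.3, and so that $\lambda(R/2+1)\le1/2$ and $6R\lambda^3\sup|\chi|\le1/2$.

*Step 3: comparison.* Work on $E_t$. By condition 1, the training paths are identical under $\zeta$ and $\zeta'$. By condition 3, clipping is inactive under both, so $z_t=\xi G(\Xi)$. Both factors change sign, and $z_t$ is unchanged. Thus all coordinates of $X_t$ except the first are unchanged, and they lie in $[0,1]$.

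On the other hand, $v=\langle\operatorname{proj}z_t,G(\Xi)\rangle$ changes sign, and
$$
\frac1{4R}\le|v|=\min\{1,|\xi||G(\Xi)|\}\,|G(\Xi)|\le6 .
$$
The variable $w^1_t-B^1_2$ equals $U+\alpha_tv$ under $\zeta$ and $U-\alpha_tv$ under $\zeta'$, where $0\le\alpha_t\le3\lambda^3\le1$. The variance of $U$ lies in $[1/2,3]$. So both conditional densities exceed an absolute constant $c_0>0$ on $[-1,1]$.

For $|u|\le1$, the state with $w^1_t-B^1_2=u$ lies in the cube. Let $\varphi(u)$ be the value of $\hat f$ at this state. It is the same under $\zeta$ and $\zeta'$. Writing $e(\zeta)$ for the conditional mean of $|\hat f(X_t)-f_0(X_t)|^2$, we obtain from (3.4)
$$
e(\zeta)+e(\zeta')\ge c_0\int_{-1}^1\Big[(\varphi(u)-\lambda^4\varepsilon v)^2+(\varphi(u)+\lambda^4\varepsilon v)^2\Big]\mathrm du\ge4c_0\lambda^8\varepsilon^2v^2 .
$$
By Steps 1 and 2,
$$
2\,\mathbb E\big[\mathbf 1_{\{A\text{ good}\}}e(\zeta)\big]\ge\mathbb E\big[\mathbf 1_{E_t}\big(e(\zeta)+e(\zeta')\big)\big]\ge c\,\varepsilon^2 .
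$$
At least $M/3$ of the times $t_0,\dots,t_{M-1}$ lie in $[5/2,5]$. Averaging over the grid gives the claim. $\square$

### 4.2 Upper Bound of $\mathcal R(\hat b,b)$

**Proposition 4.2.** *For $N\ge N_0$, there is an estimator with $\mathcal R(\hat b,b)\le C(\rho_\kappa+\Delta)$ throughout $\mathcal P_\kappa(d,r)$.*

The point $x_0$ is observed, so we translate it to $0$. Itô's formula and Gronwall's lemma give, with constants free of $d$ and $r$,
$$
\mathbb E|X_t|^4\le C,\qquad \mathbb E|X_t-X_u|^2\le C|t-u|. \tag{4.1}
$$
The main ingredient is the following lemma. Projections act coordinatewise on random vectors.

**Lemma 4.3.** *For $t\in[0,T]$ and $\theta>0$, there is a linear space $\mathcal H$ of square-integrable functionals of $B|_{[0,t]}$, depending only on $t,\theta,r,\kappa$, such that $\log\dim\mathcal H\le C\theta$. Its orthogonal projection $\Pi$ satisfies*
$$
\mathbb E|\varphi(X_t)-\Pi\varphi(X_t)|^2\le C\,r^\kappa/\theta^{\kappa+1}
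$$
*for every $d$, every model in $\mathcal P_\kappa(d,r)$ and every $1$-Lipschitz $\varphi:\mathbb R^d\to\mathbb R^d$.*

*Proof of Proposition 4.2.* Let $J=\min\{M,\lceil\log^3N\rceil\}$ and $u_j=\Delta\lfloor jM/J\rfloor$ for $0\le j\le J$. The gaps of this subgrid lie in $[T/(2J),2T/J]$, and $1/J\le\rho_\kappa+\Delta/T$. Put
$$
Y_j=\frac{X_{u_{j+1}}-X_{u_j}}{u_{j+1}-u_j},\qquad g_j=\mathbb E\big[Y_j\,\big|\,B|_{[0,u_j]}\big].
$$
For a family $\mathbf U=(U_j)_{j<J}$ of vector-valued functionals of $B$, set $\|\mathbf U\|^2=J^{-1}\sum_j\mathbb E|U_j|^2$. This expectation is over $B$ only. Write $\mathbf X=(X_{u_j})$, $\mathbf Y=(Y_j)$ and $\mathbf g=(g_j)$, and apply maps termwise. By (4.1),
$$
\|\mathbf g-b(\mathbf X)\|^2\le C/J,\qquad \mathbb E|Y_j|^4\le CJ^4. \tag{4.2}
$$
Let $\mathcal H_j,\Pi_j$ be given by Lemma 4.3 at time $u_j$. We take $\theta=c\log N$, with $c$ so small that $\dim\mathcal H_j\le N^{1/16}$.

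*Step 1: the estimator.* Let $N_1=\lceil N^{1/4}\rceil$. Let $V\subset\mathbb R^d$ be the span of the points $X^{(n)}_{u_j}$ with $n\le N_1$ and $1\le j\le J$. The Euclidean space
$$
\mathcal W=\{\mathbf U:\ U_j\in\mathcal H_j\otimes V\text{ for all }j<J\}
$$
has dimension at most $J^2N^{1/16}N_1$. Take a $1/N$-net of its ball of radius $N$, with at most $(3N^2)^{\dim\mathcal W}$ points.

Let $\mathcal L$ be the set of $\Lambda$-Lipschitz maps $\varphi:\mathbb R^d\to\mathbb R^d$ with $|\varphi(0)|\le\Lambda$. For each pair $(\mathbf U,\mathbf U')$ of net points, choose $\varphi\in\mathcal L$ minimizing
$$
\|\varphi(\mathbf U)-\mathbf U'\|
$$
to within $1/N$. This criterion is an integral against Wiener measure and does not involve the unknown model. The choices can be made measurably, using a Gram–Schmidt basis of $V$ and a fixed sequence dense in $\mathcal L$ for locally uniform convergence.

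The chosen maps form a dictionary $\mathcal D$ with $\log|\mathcal D|\le\sqrt N$. Let $\hat b$ minimize over $\mathcal D$ the loss
$$
\mathcal Q(\varphi)=\frac1{N-N_1}\sum_{n>N_1}\min\Big\{N^{1/8},\ \frac1J\sum_{j<J}\big|Y_j^{(n)}-\varphi(X_{u_j}^{(n)})\big|^2\Big\}.
$$

*Step 2: the space $V$ is large enough.* Let $P$ be the projection onto $V^\perp$, and let $Z$ be $X_{u_j}$ or $Y_j$. Put $\Sigma=\mathbb E[ZZ^\top]$, and let $\hat\Sigma$ be its empirical version on the first $N_1$ paths. Then $P\hat\Sigma P=0$. If $(\phi_l)$ is an orthonormal basis of $\mathcal H_j$, the Cauchy–Schwarz inequality gives, for fixed $V$,
$$
\mathbb E|P\Pi_jZ|^2=\sum_l\big|P\,\mathbb E[Z\phi_l]\big|^2\le N^{1/16}\|P\Sigma P\|_{\rm op}\le N^{1/16}|\Sigma-\hat\Sigma| .
$$
Moreover, $\mathbb E|\Sigma-\hat\Sigma|\le(\mathbb E|Z|^4/N_1)^{1/2}\le CJ^2N^{-1/8}$.

The elements of $\mathcal H_j$ depend only on $B|_{[0,u_j]}$, so $\Pi_jY_j=\Pi_jg_j$. Combining these facts with (4.2) and Lemma 4.3, applied to the identity and to $b/\Lambda$, we find that
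$$
\eta:=\operatorname{dist}(\mathbf X,\mathcal W)+\operatorname{dist}(b(\mathbf X),\mathcal W)+2/N
$$
satisfies
$$
\mathbb E\eta^2\le C\big(\rho_\kappa+J^{-1}+J^2N^{-1/16}\big). \tag{4.3}
$$

*Step 3: the dictionary contains a good drift.* Both $\mathbf X$ and $b(\mathbf X)$ have norm at most $C\le N$. Hence there are net points with $\|\mathbf U-\mathbf X\|+\|\mathbf U'-b(\mathbf X)\|\le\eta$.

The true drift belongs to $\mathcal L$ and satisfies $\|b(\mathbf U)-\mathbf U'\|\le(\Lambda+1)\eta$. The map $\varphi$ chosen for this pair therefore satisfies
$$
\|\varphi(\mathbf X)-b(\mathbf X)\|\le\Lambda\|\mathbf X-\mathbf U\|+\|\varphi(\mathbf U)-\mathbf U'\|+\|\mathbf U'-b(\mathbf X)\|\le C\eta. \tag{4.4}
$$

*Step 4: selection.* Condition on the first $N_1$ paths. The untruncated loss of one path has mean $\|\varphi(\mathbf X)-\mathbf g\|^2+\|\mathbf Y-\mathbf g\|^2$ and second moment at most $CJ^4$. Truncation thus changes its mean by at most $CJ^4N^{-1/8}$. By Hoeffding's inequality,
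$$
\mathbb E\max_{\varphi\in\mathcal D}|\mathcal Q(\varphi)-\mathbb E\mathcal Q(\varphi)|\le CN^{1/8}\sqrt{\log(2|\mathcal D|)/N}\le CN^{-1/8}.
$$
Together with (4.2)–(4.4) and $J\le\lceil\log^3N\rceil$, this yields
$$
\mathbb E\|\hat b(\mathbf X)-b(\mathbf X)\|^2\le C(\rho_\kappa+J^{-1}).
$$

Finally, $\hat b-b$ is $2\Lambda$-Lipschitz, and each interval $[u_j,u_{j+1})$ contains at most $2M/J$ observation times. By (4.1),
$$
\mathcal R(\hat b,b)\le4\,\mathbb E\|\hat b(\mathbf X)-b(\mathbf X)\|^2+C/J\le C(\rho_\kappa+\Delta).\qquad\square
$$

*Proof of Theorem 2.1.* Part (a) follows from Proposition 4.2 with $\hat f=\hat b^1\mathbf 1_{[0,1]^d}$. Part (b) follows from Proposition 4.1, Lemma 3.3 and (3.1). $\square$

## A Detailed Proofs

### A.1 Proof of Lemma 3.1

We show that each coordinate of $Q$ has large entropy given all the others. Fix $(i,\nu)$ and put $\beta_u=B^{[i]}_{h^2u}/h$, a standard Brownian motion in $\mathbb R^a$. Then $\Xi_{i,\nu}$ is the integral over $[0,S]$ of $\psi(u/S)\Phi(\beta_u-\nu)$, against $\mathrm d\beta^1_u$ if $\kappa=1$ and against $\mathrm du$ if $\kappa=2$.

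*The cell is visited.* Let $O=\nu+[-1/8,1/8]^a+\ell\mathbb Z^a$ and $\tau=\inf\{u\ge S/4:\beta_u\in O\}$. This time is finite almost surely.

Modulo $\ell$, one-dimensional Brownian motion at time $u$ has density at most $u^{-1/2}+\ell^{-1}$. For $u\ge\ell^2/4$, the density is at least $c/\ell$. The expected time spent in $O$ during $[S/4,S/2]$ is therefore at least $cS\ell^{-a}$. By the strong Markov property, it is at most
$$
\mathbb P(\tau\le S/2)\int_0^S\min\{1,(u^{-1/2}+\ell^{-1})^a\}\,\mathrm du\le C\,\mathbb P(\tau\le S/2)\,S\ell^{-a}.
$$
For the last inequality, $\int_0^S\min(1,u^{-a/2})\,\mathrm du$ has order $\ell$, $\log(e\ell)$ and $1$ for $a=1,2,3$. These are exactly the values of $S\ell^{-a}$.

So $\mathbb P(\tau\le S/2)\ge c$. By the strong Markov property again, the event
$$
E=\Big\{\tau\le S/2,\ \sup_{0\le u\le1}|\beta_{\tau+u}-\beta_\tau|_\infty\le1/8\Big\}
$$
has probability at least an absolute constant $c_1>0$.

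*The visit leaves independent randomness.* Let $\beta^\circ$ be the bridge of $\beta^1$ over $[\tau,\tau+1]$. Let $\mathcal G$ be generated by $\tau$, the path up to $\tau$, the path from $\tau+1$ onwards, and all coordinates of $B$ other than the one defining $\beta^1$. The bridge is independent of $\mathcal G$. Its integral $W$ has law $\mathcal N(0,1/12)$, whose density modulo $1$ is at most $1+\sqrt{6/\pi}<3$.

On $E$, during $[\tau,\tau+1]$, the path stays in one copy of $\nu+[-1/4,1/4]^a$. Also $\psi(u/S)=1$ on this interval, since $S\ge4$. The interval contributes nothing to the other coordinates of $\Xi$. On $E$, those coordinates therefore agree with $\mathcal G$-measurable variables.

Let $v_u$ be the first coordinate of $\beta_u$ relative to the center of that copy. The contribution of the interval to $\Xi_{i,\nu}$ is $\int v_u\,\mathrm du$ if $\kappa=2$. If $\kappa=1$, it is
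$$
\int_\tau^{\tau+1}v_u^2\,\mathrm dv_u=\tfrac13\big(v_{\tau+1}^3-v_\tau^3\big)-\int_\tau^{\tau+1}v_u\,\mathrm du .
$$
In both cases, $\Xi_{i,\nu}$ agrees on $E$ with $\pm W$ plus a $\mathcal G$-measurable variable. Hence $\mathbb P(\{Q_{i,\nu}=j\}\cap E\mid\mathcal G)\le3/K$ for every $j$.

Put $\varpi=\mathbb P(E\mid\mathcal G)$. Conditioning additionally on $\mathcal G$ and $\mathbf 1_E$ can only reduce entropy, so
$$
H(Q_{i,\nu}\mid\text{the other coordinates of }Q)\ge\mathbb E\big[\varpi\log(K\varpi/3)\big]\ge c_1\log(K/3)-1 .
$$
Choose $K$ so that the right side is at least $4$. The chain rule then gives $H(Q)\ge4p$.

*Conclusion.* Condition on the copies and let $\mathcal S=\bigcup_n(Q^{(n)}+\{-1,0,1\}^p)$. This set has at most $N3^p\le(3e)^p$ elements. Splitting according to whether $Q\in\mathcal S$,
$$
4p\le H(Q)\le\log2+p\log(3e)+\mathbb P(Q\notin\mathcal S)\,p\log K .
$$
Hence $\mathbb P(Q\notin\mathcal S)\ge1/\log K$. $\square$

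### A.2 Proof of Lemma 3.2

For $\mathbf j\in(\mathbb Z/K\mathbb Z)^p$ and $\vartheta\in(\mathbb R/2\pi\mathbb Z)^p$, put
$$
\Gamma_{\mathbf j}(\vartheta)=\bigotimes_{i=1}^p\big(\cos\vartheta_i\,e_{j_i}+\sin\vartheta_i\,e_{j_i+1}\big),\qquad A_{\mathbf j}(\vartheta)=A\,\big[\Gamma_{\mathbf j},\partial_1\Gamma_{\mathbf j},\dots,\partial_p\Gamma_{\mathbf j}\big](\vartheta).
$$
The $p+1$ columns in brackets are orthonormal. So $A_{\mathbf j}(\vartheta)$ has independent $\mathcal N(0,1/q)$ entries.

A standard Gaussian $q\times n$ matrix has operator norm above $\sqrt q+\sqrt n+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Since $q\ge p+1$, we get $\mathbb P(\|A_{\mathbf j}(\vartheta)\|_{\rm op}>3)\le e^{-q/2}$.

Take $7p$ equally spaced values of each angle. Outside an event of probability $(7Kp)^pe^{-q/2}\le\delta/20$, the norm is at most $3$ for every $\mathbf j$ and every grid point.

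Let $\mathsf m=\sup_{\mathbf j,\vartheta}\|A_{\mathbf j}(\vartheta)\|_{\rm op}$. Differentiating in $\vartheta_i$ amounts to shifting $\vartheta_i$ by $\pi/2$, so $\|\partial_iA_{\mathbf j}\|_{\rm op}\le\mathsf m$. Every $\vartheta$ is within $\ell^1$-distance $1/2$ of the grid. Thus $\mathsf m\le3+\mathsf m/2$, that is, $\mathsf m\le6$.

On the cell $\lfloor Ky\rfloor=\mathbf j$, we have $G(y)=A\Gamma_{\mathbf j}(\frac\pi2(Ky-\lfloor Ky\rfloor))$. Hence $|G|\le6$ and $\|\nabla G\|_{\rm op}\le3\pi K\le10K$ on each cell. Since $G$ is continuous, the Lipschitz bound is global. $\square$

### A.3 Proof of Lemma 3.3

Consider two states $x,x'$, with variables $(w,t,y,z)$ and $(w',t',y',z')$ defined by (3.3). The clock has constant drift $\lambda$. The first block has a constant diffusion matrix of Frobenius norm $\lambda$.

The coefficients of the $y$-block of $X$ are
$$
\lambda^2r^{-1/2}\,\psi(t)\,h\Phi(w^{[i]}/h-\nu).
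$$
For each $i$, the vector $(h\Phi(w^{[i]}/h-\nu))_\nu$ has at most one nonzero entry. It is therefore bounded and Lipschitz in $w^{[i]}$, with absolute constants. The block thus has norm at most $C\lambda^2$, and its squared increment is at most
$$
C\lambda^4r^{-1}\big(|w-w'|^2+k|t-t'|^2\big)\le C\lambda^2|x-x'|^2 .
$$

The drift of the $z$-block is $\lambda^3\varepsilon$ times a function of $(w,t,y)$ that is bounded and Lipschitz, with constants depending only on $R$. Since $\varepsilon\sqrt r\le1$, we have $|(w,t,y)-(w',t',y')|\le|x-x'|/(\lambda^2\varepsilon)$.

Similarly, $b^1$ is $\lambda^4\varepsilon$ times a bounded Lipschitz function of $(t,y,z)$, and these variables differ by at most $|x-x'|/(\lambda^3\varepsilon)$. Both drifts are therefore bounded by $C_R\lambda$ and are $C_R\lambda$-Lipschitz. $\square$

### A.4 Proof of Lemma 4.3

For $t=0$, take the constants. Otherwise, we may assume that $b,\sigma,\varphi$ are smooth. Indeed, mollification preserves Lipschitz constants and the constancy of $\sigma$. It converges uniformly, and the corresponding solutions converge in $L^2$.

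*Regularity of the Malliavin derivative.* For $v\ge u$, the $d\times r$ matrix $D_uX_v$ solves
$$
D_uX_v=\sigma(X_u)+\int_u^v\nabla b(X_{v'})D_uX_{v'}\,\mathrm dv'+\sum_{i=1}^r\int_u^v\nabla\sigma_i(X_{v'})D_uX_{v'}\,\mathrm dB^i_{v'},
$$
where $\sigma_i$ is the $i$-th column of $\sigma$ (Nualart 2006, Theorem 2.2.1).

For every vector $x$, we have $|\nabla b\,x|\le\Lambda|x|$ and $\sum_i|\nabla\sigma_i\,x|^2\le\Lambda^2|x|^2$. By Gronwall's lemma, this linear equation increases second moments by at most a factor $C$. In particular, $\mathbb E|D_uX_v|^2\le C$.

The equation and (4.1) give $\mathbb E|D_uX_v-\sigma(X_v)|^2\le C(v-u)$. When $\sigma$ is constant, only the drift integral remains, and the bound is $C(v-u)^2$. After time $v$, the difference $D_uX-D_vX$ solves the same linear equation. Since $\|\nabla\varphi\|_{\rm op}\le1$, the variable $Z=\varphi(X_t)$ satisfies
$$
\mathbb E|D_uZ|^2\le C,\qquad\mathbb E|D_uZ-D_vZ|^2\le C|u-v|^\kappa,\qquad u,v\in[0,t]. \tag{A.1}
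$$

*Energy at each level.* Use the Haar basis of $L^2[0,t]$. Level $0$ is the normalized constant. Level $j\ge1$ consists of $2^{j-1}$ functions $\mathsf h$ of mean zero, each supported on an interval of length $t2^{1-j}$. The integrals $\int\mathsf h\,\mathrm dB^i$ are independent standard Gaussian variables, and at most $n_j=r2^j$ of them belong to level $j$.

Expand $Z=\sum_\alpha Z_\alpha\mathsf H_\alpha$ in the orthonormal Hermite polynomials of these variables. Let $|\alpha|_j$ be the total degree in the variables of level $j$. The identity $\mathsf H_n'=\sqrt n\,\mathsf H_{n-1}$ gives
$$
\sum_\alpha|\alpha|_j\,|Z_\alpha|^2=\sum_{\mathsf h\text{ of level }j}\mathbb E\Big|\int_0^t\mathsf h(u)D_uZ\,\mathrm du\Big|^2\le C2^{-\kappa j}. \tag{A.2}
$$
For $j=0$, the inequality follows from the first bound in (A.1). For $j\ge1$, subtract from $D_uZ$ its average over the support of $\mathsf h$. By Cauchy–Schwarz and (A.1), each term is then at most $C2^{-(\kappa+1)j}$.

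*The space.* Define the real number $j_0$, possibly negative, by $r2^{j_0}=\theta$. Set
$$
k_j=\theta\,2^{\kappa(j_0-j)+|j-j_0|/2},\qquad \mathcal H=\operatorname{span}\{\mathsf H_\alpha:\ |\alpha|_j\le k_j\text{ for all }j\ge0\}.
$$
By (A.2),
$$
\mathbb E|Z-\Pi Z|^2\le\sum_j\frac{C2^{-\kappa j}}{k_j}=\frac{C2^{-\kappa j_0}}\theta\sum_j2^{-|j-j_0|/2}\le\frac{Cr^\kappa}{\theta^{\kappa+1}} .
$$

Put $m_j=\min(n_j,k_j)$. The number of admissible multi-indices at level $j$ is at most
$$
\binom{n_j+\lfloor k_j\rfloor}{n_j}\le\Big(\frac{e(n_j+k_j)}{m_j}\Big)^{m_j}.
$$
Here $m_j\le\theta2^{-|j-j_0|/2}$ and $\max(n_j,k_j)/m_j\le2^{4|j-j_0|}$. Consequently,
$$
\log\dim\mathcal H\le C\theta\sum_j(1+|j-j_0|)\,2^{-|j-j_0|/2}\le C\theta.\qquad\square
$$

### A.5 Proof of Proposition 2.3

Let $c$ be a small constant. If $r>c\log N$, the zero network suffices. Otherwise choose an integer $j_0\ge0$ with $\frac c2\log N<r2^{j_0}\le c\log N$.

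*Quantization.* For an integer $k\ge1$, divide $\mathbb R$ into the two half-lines $|x|>\sqrt k$ and $2k$ intervals of length $k^{-1/2}$. The standard Gaussian law conditioned on any piece has Poincaré constant at most $4/k$.

On a bounded piece, this follows by comparison with the uniform law, since the density varies by at most a factor $e$. On a half-line, integration by parts gives $\sqrt k\,\|g\|_2^2\le2\|g\|_2\|g'\|_2$ for $g$ vanishing at the endpoint.

Fix $t>0$. Partition each Haar variable of level $j\le j_0$ in this way, with $k=8^{j_0-j}$, and leave the others undivided. There are at most $\exp(Cr2^{j_0})\le N^{1/16}$ product cells. Tensorize the Poincaré inequality and use (A.2), mollifying as before. The mean squared distance from $X_t$ to its conditional mean on the cell is at most
$$
C\sum_{j\le j_0}8^{j-j_0}2^{-\kappa j}+C\sum_{j>j_0}2^{-\kappa j}\le C(r/\log N)^\kappa .
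$$

Do this at $\lceil\log^2N\rceil$ equally spaced times, use (4.1), and project all the conditional means onto the cube. We obtain distinct points $z_1,\dots,z_n\in[0,1]^d$, with $n\le N^{1/8}$, such that for every $t\in[0,T]$,
$$
\mathbb E\Big[\mathbf 1_{\{X_t\in[0,1]^d\}}\min_i|X_t-z_i|^2\Big]\le C(r/\log N)^\kappa. \tag{A.3}
$$

*Interpolation.* Let $v_{ij}=(z_j-z_i)/|z_j-z_i|$ for $i\ne j$, and $v_{ii}=0$. Define
$$
f(x)=\Big[\min_i\max_j\big\{b^1(z_i)+\Lambda\langle v_{ij},x-z_i\rangle\big\}\Big]_\Lambda .
$$
At $x=z_l$, the inner maximum is $b^1(z_i)+\Lambda|z_l-z_i|$, so $f(z_l)=b^1(z_l)$. Both $f$ and $b^1$ are $\Lambda$-Lipschitz. Hence $|f(x)-b^1(x)|\le2\Lambda\min_i|x-z_i|$, and (A.3) gives the required risk.

*Realization as a network.* Divide the $n^2$ affine functions and the clipping levels by $2^l$, with $l=O(\log N)$, so that all coefficients lie in $[-1,1]$. Represent each real value by its positive and negative parts.

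Since $\max(x,y)=x+(y-x)_+$, binary trees of depth $O(\log n)$ compute the maxima, the minimum and the clipping, using $O(n^2)$ weights equal to $\pm1$. A further $O(l)$ layers restore the factor $2^l$ by duplicating and adding.

The network has depth $O(\log N)$. Its width and its number of nonzero parameters are $O(n^2d+\log N)=O(\sqrt N)$. Padding with identity layers and zero units places $f\mathbf 1_{[0,1]^d}$ in $\mathcal F(L,\mathbf p,s,F)$. $\square$
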